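\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Prob}{\mathbf{Prob}_{\mathcal{C}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{width}

\title{On the Nonexistence of Identification Formulas\\ for Universal Identifiability}
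\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Universal Identifiability} (uID) problem, a causal effect has to be recovered from arbitrary observational and interventional marginals. Kivva, Novik and Kiyavash recently proved that $do$-calculus is incomplete for this problem. Their counterexample still has a closed form, with one matrix pseudo-inverse, so one may hope to restore completeness by adding operations. We show that this fails even if one adds pseudo-inverses, eigenvalues, radicals, case distinctions, limits of iterations and arbitrary scalar functions. Every expression built from these has bounded \emph{width}, that is, a bounded number of summation indices. We construct a single uID instance, without latent variables, whose target is identifiable but needs width $\Theta(d)$ when variables take up to $d$ values. No identifiable effect needs a larger order. Evaluating the same target from exact tables is at least as hard as factoring integers. Both results come from a construction that separates \emph{any} two disjoint NP properties by the value of one identifiable effect.
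\end{abstract}

\section{Introduction}

A causal effect is identifiable when the causal graph and the available distributions leave only one possibility for its value. To use such an effect one needs more than uniqueness, namely an expression for it in terms of those distributions. In the classical settings, uniqueness always comes with an expression.

The expression is supplied by the $do$-calculus of Pearl \cite{pearl}. It was proved complete for one observational distribution (ID) in \cite{shpitser,huang}, and for experiments that record all variables (gID) in \cite{lee19,kivva22}. For studies that record different variables, sound procedures were developed in \cite{lee20,leeshpitser,tikka}, with completeness under an ancestrality condition in \cite{leeshpitser}. Kivva, Novik and Kiyavash \cite{knk} named the unrestricted problem uID and proved that $do$-calculus is incomplete for it. In the graph $W\leftarrow X\leftrightarrow Z\rightarrow T$, the tables $P(X,Z)$, $P(X,T)$ and $P(Z,W)$ determine $P(W,T)$, yet no single rational function of them gives it in all positive models.

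That result excludes only rational expressions. With $C=[P(x,z)]$, $\mathbf{d}=[P(z,w)]_z$ and $\mathbf{e}=[P(x,t)]_x$, the proof in \cite{knk} gives
\begin{equation}\label{eq:pinv}
P(w,t)=\mathbf{d}^{\top}C^{\dagger}\mathbf{e},
\end{equation}
where $C^{\dagger}$ is the pseudo-inverse. Matrix inversion is a familiar tool in identification with proxies \cite{kuroki,miao}. The example therefore leaves open whether every identifiable effect has a formula in a somewhat richer language, and whether it can at least be computed efficiently.

In this work we answer the first question negatively, and the second negatively unless factoring is easy. We define a broad class of formulas and measure each by its number of summation indices. We then give one identifiable effect for which this number must grow linearly with the domain size, the fastest growth possible (Theorem~\ref{th:main}). Incompleteness thus extends from $do$-calculus to \textbf{every calculus that outputs such formulas}, whatever its inference rules are.

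Several ideas come from other areas. The closest earlier work outside causal inference concerns database queries determined by views. Nash, Segoufin and Vianu \cite{nash} showed that, for views that are unions of conjunctive queries, a complete rewriting language must express every property in $\mathrm{NP}\cap\mathrm{coNP}$. We take from them the plan of hiding a certificate for one of two incompatible properties. Gogacz and Marcinkowski \cite{gogacz15,gogacz16} ran computations on two-colored mixtures of two databases, and found a determined conjunctive query with no first-order rewriting. Determinacy of matrix products is studied in \cite{kwiecien}. Our formulas are an infinitary version of the tensor language of Geerts and Reutter \cite{geerts}, and we use its known link to counting logic. Group elements that are trivial in all finite-dimensional representations were used by Slofstra \cite{slofstra} for quantum correlations. The new step is to make plain marginals of a positive Bayesian network check a certificate without revealing it, while the target stays identifiable in \emph{every} model.

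\section{Preliminaries}

\subsection{Notation}
We follow the notation of \cite{knk}. Random variables are capital letters, realizations are lowercase letters, and sets of either are bold. The domain of $X$ is $\mathfrak{X}(X)$. For a causal graph $\G$ with observed variables $\N$, the set $\mathbb{M}(\G)$ consists of the discrete structural causal models on $\G$ with $P(\mathbf{n})>0$ for all $\mathbf{n}$. Domains may be finite or countable. The subset $\mathbb{M}_d(\G)$ consists of the models in which each observed variable takes at most $d$ values. We write $[\ell]=\{1,\dots,\ell\}$, and $\sigma,\tau$ always denote signs in $\{+,-\}$.

\subsection{Universal identifiability problem}
\begin{definition}[uID \cite{knk}]
A query $\Q=(\G,\{P(\A_i|do(\B_i))\}_i)$ lists finitely many input distributions, with $\A_i,\B_i\subseteq\N$ disjoint. The effect $P(\y|do(\x))$ is uID from $\Q$ if any two models in $\mathbb{M}(\G)$ that agree on all the inputs also agree on the effect.
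\end{definition}
An effect is \emph{$do$-identifiable} if the rules of $do$-calculus and of probability turn it into an expression in the inputs. As in \cite{knk}, such a derivation is finite and does not depend on the model.

\subsection{Formal definition of an identification formula}
To prove that no formula exists, we have to say what a formula is. We choose a generous definition, since this makes the negative result stronger.

\begin{definition}[Formula]\label{def:formula}
Give each observed variable $k$ indices that range over its domain. The \textbf{formulas of width $k$} are generated as follows.\\
\textbf{F1.} An input entry $P(\mathbf{a}_i|do(\mathbf{b}_i))$ with indices as arguments is a formula. So is the indicator $[x=x']$ for two indices of the same variable.\\
\textbf{F2.} If $\phi$ is a formula and $x$ is an index, then $\sum_x\phi$ is a formula. Indices may be reused.\\
\textbf{F3.} If $\phi_1,\phi_2,\dots$ is a finite or countable sequence of formulas and $g$ is any real-valued function of such sequences of reals, then $g(\phi_1,\phi_2,\dots)$ is a formula.
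\end{definition}

\begin{definition}[Width of an effect]
A formula \textbf{computes} the effect on $\mathbb{M}_d(\G)$ if its value is $P(\y|do(\x))$ in every such model and for all values of the indices, where $\x,\y$ are read from the first index of each variable. The least width of such a formula is $\wid(d)$.
\end{definition}

\noindent\textbf{Remark.} The functions in F3 need not be continuous or computable, and the formula may change with $d$. The one thing withheld is an ordering of the values of a variable. Naming a fixed number of reference values is harmless: by relabeling, any choice of them works, and one can average over the choices. Algorithms that use an ordering, for instance to select pivots, are covered by part 3 of Theorem~\ref{th:main}.

\section{\texorpdfstring{$Do$}{Do}-calculus and its algebraic extensions have bounded width}\label{sec:bounded}

We first check that Definition~\ref{def:formula} covers the formulas for ID and gID, and also \eqref{eq:pinv}. The proof is in Appendix~\ref{app:bounded}.

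\begin{proposition}\label{prop:width}
Let $P(\y|do(\x))$ be uID from $\Q$.
\begin{enumerate}
\item If it is $do$-identifiable, then $\wid(d)$ is bounded. The same holds if it is given by a fixed expression that also uses arbitrary scalar functions, case distinctions, pseudo-inverses, ranks, determinants, eigenvalues, and limits of iterations whose start and step are such expressions.
\item In every case, $\wid(d)\le d+1$.
\end{enumerate}
\end{proposition}
The bound in part 2 comes from naming every value of every variable and looking up the answer.

\section{Main Result: an identifiable effect with no formula}\label{sec:main}

\begin{theorem}\label{th:main}
There are a DAG $\G$ without latent variables, a query $\Q$ of observational marginals, and a set $\Y\subseteq\N$ with the following properties.
\begin{enumerate}
\item $P(\y)$ is uID from $\Q$.
\item $\wid(d)=\Theta(d)$. In particular, no formula computes $P(\y)$ for all finite domains.
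\item Suppose an algorithm takes the exact rational input tables of a model and returns $P(\y)$ within additive error $\delta$, in time polynomial in $1/\delta$ and in the bit length of the tables. Then integers can be factored in polynomial time.
\end{enumerate}
\end{theorem}

We obtain the instance from a general construction. A \emph{structure} $H$ is a finite set $D$ with two binary relations $E_1,E_2$ and a marked element $c$. We put $n=|D|$. An \emph{NP pair} $\C=(\C_+,\C_-)$ consists of two disjoint classes of structures, each in NP and closed under isomorphism.

A family of real arrays, one for each $H$, is \emph{definable} if two conditions hold. First, each index set is a disjoint union of a fixed finite list of powers of $D$. Second, on each part the entries are given by a fixed finite expression, built by addition, multiplication and summation over $D$ from rational constants, $1/n$, and the indicators of $E_1$, $E_2$ and equality (with $c$ allowed as an argument). Definable arrays are computable in polynomial time, and their entries are at most $(2n)^{O(1)}$ in absolute value.

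The following lemma turns an NP pair into matrix equations. It is proved in Appendix~\ref{app:group}.

\begin{lemma}\label{lem:group}
For each NP pair there are a finite alphabet $\Sigma$, a letter $w\in\Sigma$, and finitely many nonempty words over $\Sigma$, called relators, with the following properties.
\begin{enumerate}
\item If finite complex square matrices are assigned to the letters and every relator evaluates to the identity $I$, then $w$ is assigned $I$.
\item Each structure $H$ has real coordinate spaces $\Xi_+,\Xi_-$ and square matrices $\rho_a(\xi_+,\xi_-)$, $a\in\Sigma$, that are affine functions on $\Xi_+\times\Xi_-$ with definable coefficients. The matrix $\rho_w$ is constant, $\rho_w^2=I$, and $\tr\rho_w=\tr I-4$.
\item Certain $0/1$ points of $\Xi_\sigma$ are called $\sigma$-certificates, and one exists whenever $H\in\C_\sigma$. Each relator is of one of the following kinds, the same for all $H$. A \textbf{formal} relator evaluates to $I$ on all of $\Xi_+\times\Xi_-$. A \textbf{$\sigma$-relator} contains only letters whose matrices do not depend on $\xi_{-\sigma}$, and evaluates to $I$ when $\xi_\sigma$ is a $\sigma$-certificate.
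\end{enumerate}
\end{lemma}

\noindent\textbf{$\Prob$: (A uID instance for the pair $\C$).}
Add three letters $\square,u,u'$ to $\Sigma$, and consider the following \emph{rules} $a_1\cdots a_\ell\to b_1\cdots b_\ell$:
\begin{align}
&a\to a,\qquad a\,\square\to\square\, a &&(a\in\Sigma\cup\{\square\}),\tag{R1}\\
&a_1\cdots a_\ell\to\square^{\ell} &&(a_1\cdots a_\ell\text{ a relator}),\tag{R2}\\
&u\to u',\qquad u\,\square\to\square\, u',\qquad u\,\square\to u\,w.\tag{R3}
\end{align}
Let $L$ exceed the length of every rule. The \emph{sites} are the integers modulo $L$. A \emph{placed rule} $\theta$ is a rule together with a starting site. The set $\mathcal{S}$ of \emph{slots} consists of all letters, one extra element $o$, and two elements $p_\theta,q_\theta$ for each placed rule. Put $h_0=u$, and $h_i=\square$ for $i\neq0$.

The graph $\G$ has only roots and leaves (Figure~\ref{fig}). The roots are grouped into \emph{blocks} $\Z_i$ and $\mathbf{S}_{i,v}$, for each site $i$ and slot $v$. Each block has $\nu+1$ roots, where the constant $\nu$ is chosen in Section~\ref{sec:encode}. The leaf $Y_i$ has as parents $\Z_i$, $\Z_{i+1}$ and all $\mathbf{S}_{i,v}$. The leaf $Y_{i,v}$ has as parents $\mathbf{S}_{i,v}$. So every block has exactly two children. The target is $P(\y)$, where $\Y$ is the set of all leaves.

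\begin{figure}[ht]
\centering
\begin{tikzpicture}[r/.style={draw,rectangle,minimum size=7mm},
                    l/.style={draw,circle,inner sep=1pt,minimum size=9mm}]
\node[r] (z) at (-2.6,0) {$\Z_i$};
\node[r] (zz) at (2.6,0) {$\Z_{i+1}$};
\node[l] (y) at (0,0) {$Y_i$};
\node[r] (s) at (-1,1.3) {$\mathbf{S}_{i,v}$};
\node[r] (ss) at (1,1.3) {$\mathbf{S}_{i,v'}$};
\node at (0,1.3) {$\cdots$};
\node[l] (a) at (-2.6,1.3) {$Y_{i,v}$};
\node[l] (b) at (2.6,1.3) {$Y_{i,v'}$};
\foreach \f/\t in {z/y,zz/y,s/y,ss/y,s/a,ss/b} \draw[-latex] (\f)--(\t);
\end{tikzpicture}
\caption{One site of $\G$. The $L$ sites are joined in a ring through the blocks $\Z_i$.}
\label{fig}
\end{figure}

A \emph{window} $\omega=(i;O_1,\dots,O_\ell)$, with $\ell<L$ and $O_j\subseteq\mathcal{S}$, covers the sites $i,\dots,i+\ell-1$. At its $j$th site, the slots in $O_j$ are \emph{open} and the others are \emph{closed}. The set $\A_\omega$ consists of $\Z_i$, $\Z_{i+\ell}$ and, at each covered site $i'$, the leaf $Y_{i'}$, the blocks $\mathbf{S}_{i',v}$ of the open slots and the leaves $Y_{i',v}$ of the closed slots. The query $\Q$ lists $P(\A_\omega)$ for these windows:
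\begin{itemize}
\item $(i;\mathcal{S})$ and $(i;\{h_i\})$, for each site $i$;
\item for each placed rule $\theta=(a_1\cdots a_\ell\to b_1\cdots b_\ell,\ i)$, the three windows of length $\ell$ starting at $i$ with
\begin{equation}\label{eq:windows}
O_j=\{a_j,p_\theta\},\qquad O_j=\{p_\theta,q_\theta\},\qquad O_j=\{q_\theta,b_j\}.
\end{equation}
\end{itemize}

Both proofs below use the following notation. Attach an array $T_i(z,z',(s_v)_v)$ to each $Y_i$ and a vector $t_{i,v}(s_v)$ to each $Y_{i,v}$. We regard $T_i$ as a multilinear map that takes one vector per slot and returns a matrix with rows $z$ and columns $z'$. The \emph{contraction} $K_\omega$ is the matrix product $T_i\cdots T_{i+\ell-1}$ with the vectors $t_{i',v}$ inserted in the closed slots. It is a multilinear function of the open slots.

A \emph{pattern} assigns a sign to every slot of a site. For $O\subseteq\mathcal{S}$, the pattern $O^\tau$ is $\tau$ on $O$ and $-\tau$ elsewhere, and $v^\tau$ stands for $\{v\}^\tau$. Since $|\mathcal{S}|\ge5$, the patterns $O^\tau$ with $|O|\le2$ are all distinct.

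\subsection{Identifiability of \texorpdfstring{$\Prob$}{Prob C}}

\begin{theorem}\label{th:id}
For every $\nu$, the target $P(\y)$ of $\Prob$ is uID from $\Q$.
\end{theorem}
\begin{proof}
Let $\M_+,\M_-\in\mathbb{M}(\G)$ agree on the inputs, and fix $\y$. In each model put
\[
T_i(z,z',\mathbf{s})=\sqrt{P(\Z_i=z)P(\Z_{i+1}=z')}\;P(\mathbf{s})\,P(y_i|z,z',\mathbf{s}),
\qquad t_{i,v}(s_v)=P(y_{i,v}|s_v).
\]
By the Markov factorization, $P(\mathbf{a}_\omega)$ is the corresponding entry of $K_\omega$ times $\sqrt{P(z_i)P(z_{i+\ell})}$. Also, $P(\y)$ is the trace of $T_0\cdots T_{L-1}$ with all the vectors $t_{i,v}$ inserted. The windows $(i;\mathcal{S})$ show that the two models share the root distributions and the arrays $T_i$. By positivity, they share $K_\omega$ for every window of $\Q$.

For a pattern $\kappa$, let $T_i[\kappa]$ be the matrix obtained by inserting in each slot $v$ the vector $t_{i,v}$ of the model $\M_{\kappa(v)}$. Equality of the contractions means that, whatever signs the open slots have, the common sign of the closed slots can be reversed. For a placed rule, write $p=p_\theta$, $q=q_\theta$, and let $T_{(j)}$ be the array at its $j$th site. The three windows \eqref{eq:windows} give, in turn,
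\begin{equation}\label{eq:chain}
\prod_j T_{(j)}[a_j^{\tau}]=\prod_j T_{(j)}[p^{-\tau}]=\prod_j T_{(j)}[q^{\tau}]=\prod_j T_{(j)}[b_j^{-\tau}].
\end{equation}
The window $(i;\{h_i\})$ shows that $T_i[h_i^\tau]$ equals $T_i$ at the constant pattern $\tau$. Hence
\begin{equation}\label{eq:target}
P^{\M_\tau}(\y)=\tr\bigl(T_0[u^\tau]\,T_1[\square^\tau]\cdots T_{L-1}[\square^\tau]\bigr).
\end{equation}

Let $\hat a^\tau$ be the operator on the complex space $\bigoplus_i\ell^2(\mathfrak{X}(\Z_i))$ that has $T_i[a^\tau]$ in position $(i,i+1)$ for each $i$, and zeros elsewhere. The entries of $T_i[\kappa]$ lie between $0$ and $\sqrt{P(z)P(z')}$. So these operators are Hilbert--Schmidt, and in particular compact. Every rule is placed at every site, so \eqref{eq:chain} gives
\[
\hat a_1^{\tau}\cdots\hat a_\ell^{\tau}=\hat b_1^{-\tau}\cdots\hat b_\ell^{-\tau}.
\]
By (R1), for $a\in\Sigma\cup\{\square\}$ the operator $\hat a:=\hat a^+=\hat a^-$ commutes with $\hat\square$. By the first two rules of (R3), $\hat u^+$ and $\hat u^-$ commute with $\hat\square$. By the third,
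\begin{equation}\label{eq:delta}
\Delta:=(\hat u^+-\hat u^-)\,\hat\square^{L-1}=\hat u^-(\hat w-\hat\square)\,\hat\square^{L-2}.
\end{equation}

Suppose $\Delta$ has a nonzero eigenvalue. Its eigenspace is finite-dimensional and invariant under $\hat\square$, so it contains a vector $f\ne0$ with $\hat\square f=\lambda f$. If $\lambda=0$, then $\Delta f=0$ by the first form in \eqref{eq:delta}. If $\lambda\neq0$, then $\ker(\hat\square-\lambda)$ is finite-dimensional and invariant under $\hat a$ for all $a\in\Sigma$. By (R2), the operators $\hat a/\lambda$ satisfy every relator on this space. Lemma~\ref{lem:group} gives $\hat wf=\lambda f$, so $\Delta f=0$ by the second form. Both cases contradict the choice of $f$.

Thus $\Delta$ has no nonzero eigenvalue. It is trace class and maps each summand $\ell^2(\mathfrak{X}(\Z_i))$ to itself. The trace of a trace-class operator is the sum of its eigenvalues (Lidskii's theorem \cite{simon}, which is elementary for finite domains). So the restriction of $\Delta$ to the summand $i=0$ has trace $0$. By \eqref{eq:target}, this trace is $P^{\M_+}(\y)-P^{\M_-}(\y)$.
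\end{proof}

\subsection{The target of \texorpdfstring{$\Prob$}{Prob C} separates the pair}\label{sec:encode}

We now build models whose inputs can be written down from $H$ alone, and whose target tells which class contains $H$.

\begin{theorem}\label{th:encode}
For a suitable $\nu$, there are definable arrays $P_\omega$ and rational functions $\lambda_\pm\in\mathbb{Q}(n)$ with $\lambda_-(n)-\lambda_+(n)\ge(2n)^{-O(1)}$, such that the following holds. For each sign $\sigma$ and each $H\in\C_\sigma$ there is a model $\M_H\in\mathbb{M}(\G)$ with
\[
P^{\M_H}(\A_\omega)=P_\omega(H)\ \text{ for every window $\omega$ of $\Q$},
\qquad P^{\M_H}(\Y=\mathbf{1})=\lambda_\sigma(n).
\]
Each variable has either the domain $D$ or a finite domain that does not depend on $H$.
\end{theorem}
\begin{proof}
We first construct real arrays with the required contractions, and then turn them into probabilities.

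\smallskip\noindent\textit{Step 1: slots.}
Each slot takes vectors in $(\mathbb{R}\oplus\Xi_+)\oplus(\mathbb{R}\oplus\Xi_-)$. We say that a slot \emph{has sign $\tau$ and carries} $\xi\in\Xi_\tau$ if it holds the vector $(1,\xi)$ of the summand $\tau$. Such vectors span the space. A multilinear function of the slots can be prescribed freely by giving, for each choice of signs, a function of the carried points that is affine in each of them.

For $H\in\C_\sigma$, fix a $\sigma$-certificate $\xi^*$, and let every $t_{i,v}$ have sign $\sigma$ and carry $\xi^*$. The arrays $T_i$ will depend on neither $\sigma$ nor $\xi^*$. Put
\[
\rho_a^\pm=\rho_a\ \ (a\in\Sigma),\qquad
\rho_\square^\pm=\rho_u^-=\rho_{u'}^+=I,\qquad
\rho_u^+=\rho_{u'}^-=\rho_w,\qquad B_i^\tau=\rho_{h_i}^\tau.
\]
The matrices $B_i^\tau$ are constant. The two arguments of $\rho_a^\tau$ lie in different spaces, and we write them in either order.

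\smallskip\noindent\textit{Step 2: interpolation.}
Fix a placed rule and a sign $\tau$. For lists $\bxi\in\Xi_\tau^\ell$ and $\bet\in\Xi_{-\tau}^\ell$, define
\[
F^\tau(\bxi,\bet)=\prod_j\rho_{a_j}^{\tau}(\xi_j,\eta_j),\qquad
\tilde F^\tau(\bxi,\bet)=\prod_j\rho_{b_j}^{-\tau}(\xi_j,\eta_j).
\]
We claim that there is a function $G^\tau(\bxi,\bet)$, affine in each entry and with definable coefficients, such that
\begin{equation}\label{eq:interp}
\begin{aligned}
G^\tau&=F^\tau &&\text{if all $\xi_j$ equal the same $\tau$-certificate},\\
G^\tau&=\tilde F^\tau &&\text{if all $\eta_j$ equal the same $(-\tau)$-certificate}.
\end{aligned}
\end{equation}
If the rule comes from a $\tau$-relator, take $G^\tau=\tilde F^\tau$. If it comes from a $(-\tau)$-relator, take $G^\tau=F^\tau$. For every other rule, $F^\tau=\tilde F^\tau$ whenever both lists are constant; for $u\,\square\to u\,w$ this uses $\rho_w^2=I$. Let $\mathsf{S}_1$ and $\mathsf{S}_2$ average over the permutations of $\bxi$ and of $\bet$, respectively. A symmetric multi-affine function is determined by its values on constant lists, so $\mathsf{S}_1\mathsf{S}_2F^\tau=\mathsf{S}_1\mathsf{S}_2\tilde F^\tau$. Take
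\[
G^\tau=\mathsf{S}_1F^\tau+\mathsf{S}_2\tilde F^\tau-\mathsf{S}_1\mathsf{S}_2F^\tau .
\]
If $\bxi$ is constant, the last two terms cancel and the first is $F^\tau$. If $\bet$ is constant, the first and last cancel and the second is $\tilde F^\tau$. This proves \eqref{eq:interp}.

\smallskip\noindent\textit{Step 3: the arrays $T_i$.}
The row indices of the matrices $\rho_a$ are called the \emph{main} indices of each $\Z_i$. A pattern is \emph{plain} if it is constant or equals $a^\tau$ for a letter $a$. On plain patterns, $T_i$ is supported on main rows and columns. It equals $B_i^\tau$ on the constant pattern $\tau$, and on $a^\tau$ it equals
\begin{equation}\label{eq:plain}
\rho_a^\tau\Bigl(\xi_a,\ \xi_o+\sum_{v\ne a,o}(\xi_v-\xi_o)\Bigr),
\end{equation}
where $\xi_v$ is the point carried by slot $v$. If $v\neq a,o$ and all slots other than $a$ and $v$ carry the same point, then \eqref{eq:plain} is $\rho_a^\tau(\xi_a,\xi_v)$.

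Now fix a placed rule $\theta$ and write $p=p_\theta$, $q=q_\theta$. Let $\bxi_o,\bxi_p,\bxi_q,\bxi_a,\bxi_b$ list, over its sites $j\in[\ell]$, the points carried by the slots $o,p,q,a_j,b_j$. For $J\subseteq[\ell]$, let $F_J^\tau$ be $F^\tau$ with each factor $j\notin J$ replaced by $B_{(j)}^{-\tau}$. Let $\tilde F_J^\tau$ be $\tilde F^\tau$ with each such factor replaced by $B_{(j)}^{\tau}$. The following sequences of patterns, for both signs $\tau$ and all $J\subsetneq[\ell]$, are the \emph{channels} of $\theta$. They are pairwise distinct, and each is assigned a value.
\begin{center}
\begin{tabular}{lll}
\toprule
 & pattern at the $j$th site & value\\
\midrule
C1 & $p^{-\tau}$ & $F^\tau(\bxi_a,\bxi_p)+G^\tau(\bxi_q,\bxi_p)-F^\tau(\bxi_o,\bxi_p)$\\
C2 & $q^{\tau}$ & $\tilde F^\tau(\bxi_q,\bxi_b)+G^\tau(\bxi_q,\bxi_p)-\tilde F^\tau(\bxi_q,\bxi_o)$\\
C3 & $p^{-\tau}$ if $j\in J$, else $\{a_j,p\}^{-\tau}$ & $F_J^\tau(\bxi_a,\bxi_p)$\\
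C4 & $q^{\tau}$ if $j\in J$, else $\{q,b_j\}^{\tau}$ & $\tilde F_J^\tau(\bxi_q,\bxi_b)$\\
C5 & $\{p,q\}^{\tau}$ & $\prod_jB_{(j)}^\tau$\\
\bottomrule
\end{tabular}
\end{center}
We realize a channel $\kappa=(\kappa_1,\dots,\kappa_\ell)$ by forwarding all slot indices to its last site. For $1\le j<\ell$, give the block between its sites $j$ and $j+1$ new \emph{private} indices $(\theta,\kappa,z,\mathbf{s}_1,\dots,\mathbf{s}_j)$. Here $z$ is a main index and each $\mathbf{s}_{j'}$ is a tuple of slot indices with signs $\kappa_{j'}$. For $j=0$, read this tuple as the main index $z$. At the slot indices $\mathbf{s}_j$, define the row $(\theta,\kappa,z,\mathbf{s}_1,\dots,\mathbf{s}_{j-1})$ of $T_{(j)}$ as follows. If $j<\ell$, put $1$ in column $(\theta,\kappa,z,\mathbf{s}_1,\dots,\mathbf{s}_j)$. If $j=\ell$, put in each main column $z'$ the coefficient of $(\mathbf{s}_1,\dots,\mathbf{s}_\ell)$ in the $(z,z')$ entry of the value of $\kappa$. Different channels use different entries. All entries not yet specified are $0$. The arrays $T_i$ are definable.

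\smallskip\noindent\textit{Step 4: the contractions depend on neither $\sigma$ nor $\xi^*$.}
For $(i;\mathcal{S})$ the contraction is $T_i$. For $(i;\{h_i\})$, if the open slot has sign $\tau$, the pattern is constant or equals $h_i^\tau$. The value is $B_i^\tau$ in both cases.

In the three windows of $\theta$, every pattern that occurs is plain or has the form $O^\pm$, where $|O|\le2$ and $O$ contains $p$ or $q$. The second kind appears in no channel of another placed rule. At a block inside the window, a plain site uses only main indices. A site of the second kind uses only private indices, which record the channel. Therefore the contraction is the product of the plain values if all sites are plain, the assigned value if the patterns form a channel, and $0$ otherwise. In every case it is supported on main rows and columns. Recall that all closed slots have sign $\sigma$ and carry $\xi^*$.

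\emph{The window with $O_j=\{a_j,p\}$.} A site is plain exactly when its slot $p$ has sign $\sigma$. So the value is $0$ unless all slots $p$ have the same sign, say $-\tau$. Let $J$ be the set of sites where $a_j$ has sign $\tau$. We check that the value is $F_J^\tau(\bxi_a,\bxi_p)$. If $\sigma=-\tau$, this follows from \eqref{eq:plain}. If $\sigma=\tau$ and $J\ne[\ell]$, it is C3. If $\sigma=\tau$ and $J=[\ell]$, we are in C1 with $\bxi_q=\bxi_o=(\xi^*,\dots,\xi^*)$, and the last two terms cancel by \eqref{eq:interp}.

\emph{The window with $O_j=\{q,b_j\}$.} Likewise, the value is $0$ unless all slots $q$ have the same sign $\tau$. Let $J$ be the set of sites where $b_j$ has sign $-\tau$. The value is $\tilde F_J^\tau(\bxi_q,\bxi_b)$. If $\sigma=\tau$, this follows from \eqref{eq:plain}. If $\sigma=-\tau$ and $J\ne[\ell]$, it is C4. Otherwise we are in C2 with $\bxi_p=\bxi_o=(\xi^*,\dots,\xi^*)$, and \eqref{eq:interp} applies again.

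\emph{The window with $O_j=\{p,q\}$.} The only plain pattern here is the constant one, and C3 and C4 cannot occur. So the value is $0$ unless $(p,q)$ has the same pair of signs at all sites. For the pair $(\tau,\tau)$ the value is $\prod_jB^\tau_{(j)}$, by the plain values if $\sigma=\tau$ and by C5 if $\sigma=-\tau$. For the pair $(-\tau,\tau)$ it is $G^\tau(\bxi_q,\bxi_p)$, by C1 with $\bxi_a=\bxi_o$ if $\sigma=\tau$, and by C2 with $\bxi_b=\bxi_o$ if $\sigma=-\tau$.

So each $K_\omega$ is a definable array whose definition mentions neither $\sigma$ nor $\xi^*$. On the other hand, with all the vectors $t_{i,v}$ inserted,
\begin{equation}\label{eq:full}
\tr(T_0\cdots T_{L-1})=\tr(B_0^\sigma\cdots B_{L-1}^\sigma)=\tr\rho_u^\sigma .
\end{equation}

\smallskip\noindent\textit{Step 5: probabilities.}
Choose constants $\nu_0,\nu$ so that every index set above embeds in $[\nu_0]\times D^\nu$, by numbering its parts and padding tuples with $c$. Extend the arrays by zeros, and put $M=\nu_0n^\nu$. In each block, let one root have domain $\{\pm1\}\times[\nu_0]$ and the others domain $D$. Let all roots be uniform. A block $\mathbf{R}$ then consists of a fair bit $\chi_{\mathbf{R}}\in\{\pm1\}$ and an independent index, uniform on $M$ values. For a leaf $Y$ with array $T_Y$ (that is, $T_i$ or $t_{i,v}$) and $y\in\{\pm1\}$, set
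\[
P(y\,|\,\text{parents})=\tfrac12\Bigl(1+\epsilon\,y\,T_Y\prod_{\mathbf{R}\to Y}\chi_{\mathbf{R}}\Bigr),
\]
where $T_Y$ is evaluated at the indices of the parent blocks. We take $\epsilon=(2n)^{-\nu_1}$, with a constant $\nu_1$ so large that $\epsilon|T_Y|\le1/2$. This defines a positive model $\M_H$.

Let $\Y_\omega=\Y\cap\A_\omega$, and call a block \emph{inner} if both its children lie in $\Y_\omega$. The inner blocks are exactly the parent blocks of $\Y_\omega$ outside $\A_\omega$, and they connect $\Y_\omega$. Expand the product of the conditional probabilities of $\Y_\omega$ as a sum over subsets of $\Y_\omega$. Averaging the bit of an inner block removes each subset that contains exactly one of its children. Only the empty set and $\Y_\omega$ remain. With $b_\omega$ the number of inner blocks,
\[
P(\mathbf{a}_\omega)=\frac{1}{|\mathfrak{X}(\A_\omega)|}\Bigl(1+\epsilon^{|\Y_\omega|}M^{-b_\omega}K_\omega\prod_{Y\in\Y_\omega}y\prod_{\mathbf{R}\subseteq\A_\omega}\chi_{\mathbf{R}}\Bigr).
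\]
By Step 4, this is a definable array $P_\omega$ that does not depend on $\sigma$. Apply the same expansion to $\Y$, for which all $b=L(|\mathcal{S}|+1)$ blocks are inner. By \eqref{eq:full},
\[
P(\Y=\mathbf{1})=2^{-|\Y|}\bigl(1+\epsilon^{|\Y|}M^{-b}\tr\rho_u^\sigma\bigr)=:\lambda_\sigma(n).
\]
Here $\tr\rho_u^-=\tr I$ is a polynomial in $n$, and $\tr\rho_u^+=\tr I-4$. Hence $\lambda_--\lambda_+=4(\epsilon/2)^{|\Y|}M^{-b}$.
\end{proof}

\subsection{No calculus of formulas is complete}

Let $\mathsf{C}^K$ denote first-order logic with $K$ variables and counting quantifiers. Cai, F\"urer and Immerman \cite[Section 6]{cfi} build two colored graphs, one \emph{untwisted} and one \emph{twisted}, from any connected cubic base graph, in polynomial time. An untwisted graph is never isomorphic to a twisted one. For every $K$, some base graph gives two graphs with $O(K)$ vertices that satisfy the same $\mathsf{C}^K$ sentences. We view these graphs as structures: $E_1$ is the edge relation, $E_2$ is a linear preorder whose classes are the colors, and $c$ is a new isolated element. This preserves the $\mathsf{C}^K$ equivalence. The untwisted structures form an NP class, since one can guess the base graph and an isomorphism, and so do the twisted ones.

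We also view a nonempty binary string as a structure. Its elements are the positions, $E_2$ is their order, $E_1$ has a loop at each $1$, and $c$ is the first position. The language $\mathsf{Fact}$ of pairs of integers $(m,m')$ such that $m$ has a prime factor at most $m'$ lies in $\mathrm{NP}\cap\mathrm{coNP}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\C_+$ consist of the untwisted structures and the strings in $\mathsf{Fact}$. Let $\C_-$ consist of the twisted structures and the other strings. The relation $E_2$ is antisymmetric only for the strings, so this is an NP pair. We take the instance $\Prob$. Part 1 is Theorem~\ref{th:id}.

For part 2, the upper bound is Proposition~\ref{prop:width}. Suppose a formula $\phi$ of width $k$ computes $P(\y)$ on $\mathbb{M}_d(\G)$, where $d\ge2\nu_0$. Replace each input entry in $\phi$ by the expression that defines $P_\omega$. The result is an expression in $H$ with at most $K=k|\N|+k_0$ indices ranging over $D$, for a constant $k_0$. Its other indices range over fixed finite sets. Let $H_+\in\C_+$ and $H_-\in\C_-$ be $\mathsf{C}^K$-equivalent structures of common size $n=O(K)$.

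Call two assignments to the indices, one in $H_+$ and one in $H_-$, \emph{matched} if they agree on the indices with fixed ranges and their remaining parts satisfy the same $\mathsf{C}^K$ formulas. By induction, every subexpression has equal values at matched assignments. This is immediate for indicators, constants, applications of functions, and sums over fixed ranges. Consider a sum over $D$. Only finitely many $\mathsf{C}^K$ types occur in the two structures, so each is defined there by one formula. A counting quantifier states how many values of the summation index lead to that type. These numbers therefore agree, and so do the sums.

Set all indices over $D$ to $c$, all leaf indices to $1$, and the others to any fixed values. These assignments are matched, so $\phi$ has the same value in $\M_{H_+}$ and $\M_{H_-}$. By Theorem~\ref{th:encode}, the targets of these models differ. Hence they do not lie in $\mathbb{M}_d(\G)$, which means $d<n=O(k|\N|+k_0)$. Thus $k=\Omega(d)$.

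For part 3, given a string $H$, compute the tables $P_\omega(H)$ in polynomial time. They are the inputs of $\M_H$, although we do not know this model. Run the algorithm with $\delta=(\lambda_-(n)-\lambda_+(n))/3$. Its answer decides whether $H\in\mathsf{Fact}$, and binary search then finds prime factors.
\end{proof}

\begin{corollary}
No sound calculus is complete for uID if its derivations end in formulas in the sense of Definition~\ref{def:formula}, valid for all finite domains. This includes $do$-calculus extended by all the operations of Proposition~\ref{prop:width}. Moreover, if each fixed uID effect can be evaluated in time polynomial in its input tables, then $\mathrm{P}=\mathrm{NP}\cap\mathrm{coNP}$.
\end{corollary}
\begin{proof}
A derivation for the instance of Theorem~\ref{th:main} would make $\wid(d)$ bounded. For the last statement, repeat the proof of part 3 with any language in $\mathrm{NP}\cap\mathrm{coNP}$ in place of $\mathsf{Fact}$.
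\end{proof}

\noindent\textbf{Remark.} As in \cite{knk}, our target has an empty intervention. For a nonempty one, add a root $X$ as a parent of $Y_0$ and include it in every $\A_\omega$. Theorem~\ref{th:id} applies conditionally on each $x$, and in $\M_H$ we let $X$ be a fair coin that $Y_0$ ignores. Then Theorem~\ref{th:main} holds for $P(\y|do(x))$.

\section{Conclusion}
We showed that the incompleteness of $do$-calculus for uID is not repaired by linear algebra, radicals or iteration. One identifiable effect needs, up to a constant factor, as many indices as a lookup table, and evaluating it is at least as hard as factoring. These bounds concern growing domains, as they must, since Proposition~\ref{prop:width} provides a formula for each fixed domain size. Our graph is fixed but much larger than the example of \cite{knk}, and it uses many marginals. We do not know how few variables or marginals suffice.

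\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:bounded}}\label{app:bounded}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
\textbf{1.} A derivation in $do$-calculus ends in a finite expression made of input entries, sums and arithmetic. This is a formula, and its width does not depend on $d$. Scalar functions, case distinctions and limits are instances of F3, with the value $0$ wherever they are undefined.

For an iteration, reserve one tuple $\x$ of indices for the current array $\phi_j$. Each use of this array at another tuple $\x'$ can be written as $\sum_{\x}[\x=\x']\phi_j(\x)$. So all iterates use the same finite set of indices, and so does their limit. In particular, all powers of a matrix have a common width. Eigenvalues and determinants are functions of the traces of these powers, and the rank of $C$ is a function of the eigenvalues of $C^\top C$. Finally,
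\[
C^\dagger=\alpha\sum_{j\ge0}(I-\alpha C^\top C)^jC^\top,\qquad \alpha=\frac{1}{1+\tr C^\top C}.
\]

\textbf{2.} Each domain size is the formula $\sum_x[x=x]$, so we may distinguish cases by the sizes. Use the last $d$ indices of each variable to list its values. When the listed values are distinct, F1 supplies the complete input tables in that order, and the positions of $\x,\y$ in the lists. By identifiability, the effect is a function of these numbers, and F3 applies. Averaging over all lists of distinct values gives the formula.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{app:group}

It remains to prove Lemma~\ref{lem:group}. For a unital ring $\mathcal{A}$, the Steinberg group $\mathrm{St}_4(\mathcal{A})$ has generators $x_{ij}(g)$, for $i\ne j$ in $[4]$ and $g\in\mathcal{A}$, and relations
\begin{gather*}
x_{ij}(g)x_{ij}(g')=x_{ij}(g+g'),\qquad
[x_{ij}(g),x_{jk}(g')]=x_{ik}(gg')\quad(i\ne k),\\
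[x_{ij}(g),x_{kl}(g')]=1\quad(j\ne k,\ i\ne l).
\end{gather*}
Elementary $4\times4$ matrices over $\mathcal{A}$ satisfy these relations. We use three published theorems.
\begin{itemize}
\item (Fagin \cite{fagin}) For every isomorphism-closed NP class there is a first-order sentence, with additional relation symbols, such that a finite structure is in the class exactly when some expansion of it satisfies the sentence.
\item (Krsti\'c and McCool \cite{krstic}) For a finite set $\mathcal{X}$, the group $\mathrm{St}_4(\mathbb{Z}\langle\mathcal{X}\rangle)$ over the free ring is finitely presented.
\item (Malcev \cite{malcev}) In a finitely generated group of invertible complex matrices, each nonidentity element has a nonidentity image in some finite quotient.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
We pass from the pair to two sentences, then to a ring, and then to a group.

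\smallskip\noindent\textit{Step 1: sentences.}
We bring Fagin's sentence for $\C_\sigma$ into universal form in the standard way. Add a relation $<$ and a unary function $f$, with universal axioms saying that $<$ is a strict linear order with least element $c$, and that $x<y$ implies $x<f(x)\le y$. Write $\forall$ as $\neg\exists\neg$ in the original sentence. For an innermost subformula $\exists y\,\psi(\bar x,y)$, add a new symbol $R$ with the universal axiom
\[
R(\bar x,y)\ \leftrightarrow\ \psi(\bar x,y)\vee\bigl(y<f(y)\wedge R(\bar x,f(y))\bigr).
\]
In a finite structure, this says that $\psi(\bar x,y')$ holds for some $y'\ge y$. Replace the subformula by $R(\bar x,c)$, and repeat until no quantifier is left. We obtain a universal sentence $\varphi_\sigma$ that has the same property as Fagin's.

The added symbols are \emph{private} to $\varphi_\sigma$, and we use different ones for the two signs. Replace equality by a shared relation symbol $\approx$, and add to $\varphi_\sigma$ the universal axioms that make $\approx$ a congruence for the shared symbols and its private ones. Then $\varphi_+\wedge\varphi_-$ has no finite model, since the quotient of such a model by $\approx$ would give a structure in $\C_+\cap\C_-$.

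In conjunctive normal form, each sentence is a finite list of \emph{forbidden conjunctions} of literals. By repeating literals, assume that each conjunction has the same number $m\ge2$ of them. Let $r$ be the largest arity, and pad all argument lists with $c$ to length $r$.

\smallskip\noindent\textit{Step 2: a ring.}
The elements of $\mathcal{I}=[m]\times[r]$ are called \emph{registers}, and $\{\beta\}\times[r]$ is \emph{row} $\beta$. Let $\Xi_\sigma$ be the space of real tables for the private symbols of $\varphi_\sigma$: a $D\times D$ matrix for its function symbol, and an array on $D^j$ for each $j$-ary relation symbol. A $\sigma$-certificate consists of the $0/1$ tables of an expansion of $H$ that satisfies $\varphi_\sigma$, with $\approx$ read as equality. We represent a map $g$ by the matrix with a $1$ in each position $(v,g(v))$, so products are executed from left to right.

The set $\mathcal{X}$ has the following generators, each with a matrix indexed by $D^{\mathcal{I}}$.
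\begin{itemize}
\item $\pi_\mu$, for each map $\mu:\mathcal{I}\to\mathcal{I}\cup\{0\}$, with the convention $\mu(0)=0$. It represents $(v_i)_i\mapsto(v_{\mu(i)})_i$, where $v_0=c$.
\item $f_i$, for each of the two function symbols $f$ and each register $i$. It is the Kronecker product of the table of $f$ on register $i$ with identities on the other registers.
\item $R_\beta$, for each relation symbol $R$ and row $\beta$. It is diagonal, with entries given by the table of $R$ at the first registers of row $\beta$. For $E_1,E_2,\approx$ the table comes from $H$.
\end{itemize}
These matrices are affine on $\Xi_+\times\Xi_-$, with definable coefficients. Write $(\neg R)_\beta=1-R_\beta$. For a word $\alpha$ in the function symbols, let $\alpha_i$ be the corresponding product of generators at register $i$. Among the $\pi_\mu$, let $e_\beta$ reset row $\beta$ to $c$, let $e$ reset all registers, and let $\pi_{\beta\gamma}$ exchange two rows. We impose the following relations.
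\begin{itemize}
\item[A1.] $\pi_\mu\pi_{\mu'}=\pi_{\mu\circ\mu'}$.
\item[A2.] $f_i\pi_\mu=\pi_\mu\prod_{j:\mu(j)=i}f_j$.
\item[A3.] $\pi_{\beta\gamma}R_\beta=R_\gamma\pi_{\beta\gamma}$.
\item[A4.] Any two of the generators $f_i,R_\beta,e_\beta$ that act on disjoint sets of registers commute.
\item[A5.] $\pi_\mu\prod_{i}(\alpha^i)_i\prod_\beta(\Lambda^\beta)_\beta=0$ for each forbidden conjunction.
\end{itemize}
In A5, $\Lambda^\beta$ is the symbol $R$ or $\neg R$ of the $\beta$th literal. The conjunction has at most $mr$ variables, which we name $x_j$, $j\in\mathcal{I}$, and we put $x_0=c$. The term in argument place $i\in\mathcal{I}$ is the word $\alpha^i$ applied, from left to right, to $x_{\mu(i)}$.

The matrices satisfy A4 for all real tables. They also satisfy every relation without private symbols that is not of type A5. Each remaining relation involves the private symbols of only one sentence $\varphi_\sigma$, and holds at every $\sigma$-certificate.

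\begin{claim}\label{claim:ring}
In every finite unital ring with elements satisfying A1--A5, we have $e=0$.
\end{claim}

To prove the claim, suppose $e\ne0$. We build a finite model of $\varphi_+\wedge\varphi_-$. Identify two words $\alpha,\alpha'$ if $\alpha_i=\alpha'_i$ in the ring for all $i$. The classes form a finite set $U$. Interpret $c$ as the empty word, and each function symbol as appending that symbol. For $\bar u\in U^{\mathcal{I}}$ put $\langle\bar u\rangle=e\prod_i(u^i)_i$. By A1, A2 and A4, right multiplication of $\langle\bar u\rangle$ by $\pi_\mu$ or $f_i$ applies the corresponding map to $\bar u$.

For $\Lambda\in\{R,\neg R\}$ and $\mathbf{u}\in U^r$, define
\[
z_\beta=e_\beta\prod_{l\in[r]}(u^l)_{(\beta,l)}\,\Lambda_\beta\,e_\beta,
\qquad [\Lambda;\mathbf{u}]=ez_\beta .
\]
Since $e=\prod_\gamma e_\gamma$, relations A1 and A4 give $ez_\beta=z_\beta e=ez_\beta e$. By A1--A3, we have $\pi_{\beta\gamma}z_\beta=z_\gamma\pi_{\beta\gamma}$, and $e$ absorbs $\pi_{\beta\gamma}$ on both sides. So $[\Lambda;\mathbf{u}]$ does not depend on $\beta$. Any two brackets commute, because they can be computed in different rows. By A2 and A4,
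\begin{equation}\label{eq:bracket}
[R;\mathbf{u}]+[\neg R;\mathbf{u}]=e,\qquad
\prod_\beta[\Lambda^\beta;\mathbf{u}^\beta]=\langle\bar u\rangle\prod_\beta(\Lambda^\beta)_\beta\;e,
\end{equation}
where $\mathbf{u}^\beta$ is row $\beta$ of $\bar u$.

The brackets thus generate a commutative ring with unit $e\neq0$. Let $\zeta$ be a homomorphism from this ring onto a field. Declare $R$ true at a tuple if $\zeta[R;\mathbf{u}]\ne0$, where $\mathbf{u}$ is the tuple padded with $c$. By the first identity in \eqref{eq:bracket}, the bracket of every true literal has a nonzero image. Now take a forbidden conjunction and any assignment $\bar u$ to its variables. Multiply A5 by $\langle\bar u\rangle$ on the left and by $e$ on the right. By the second identity, the product of the brackets of its literals is $0$. So one of these literals is false. Hence $U$ is a finite model of $\varphi_+\wedge\varphi_-$, which contradicts Step 1 and proves the claim.

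\smallskip\noindent\textit{Step 3: a group.}
Let $\Sigma$ consist of the symbols $x_{ij}(\pm g)$, for $g\in\mathcal{X}\cup\{1\}$, and one more letter $w$. By the Steinberg relations, for any polynomial $g\in\mathbb{Z}\langle\mathcal{X}\rangle$ the element $x_{ij}(g)$ is a word in the letters attached to $1$ and to the generators that occur in $g$. We take the following relators:
\begin{itemize}
\item the words $x_{ij}(g)x_{ij}(-g)$, $g\in\mathcal{X}\cup\{1\}$, together with a finite presentation of $\mathrm{St}_4(\mathbb{Z}\langle\mathcal{X}\rangle)$ on these letters;
\item such a word for each $x_{ij}(g)$, where $g$ is the difference of the two sides of one of the relations A1--A5;
\item $w^2$ and $w\,\bigl(x_{12}(e)x_{21}(-e)x_{12}(e)\bigr)^2$.
\end{itemize}
Let $\rho$ send $x_{ij}(\pm g)$ to the elementary $4\times4$ block matrix with the matrix of $\pm g$ in position $(i,j)$. The matrix of $e$ is a constant idempotent of trace $1$. Put $\rho_w=\mathrm{diag}(1-2e,1-2e,1,1)$, which is the value of $(x_{12}(e)x_{21}(-e)x_{12}(e))^2$. This gives part 2. The relators in the first and third groups are formal. By Step 2, each relator in the second group is formal or a $\sigma$-relator. This gives part 3.

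For part 1, matrices that satisfy the relators are invertible and generate a group. Suppose $w$ is not the identity in it. By Malcev's theorem, $w\neq1$ in some finite quotient. Let $\mathfrak{a}$ be the set of $g\in\mathbb{Z}\langle\mathcal{X}\rangle$ such that all $x_{ij}(g)$ are trivial in that quotient. It is an intersection of twelve kernels of homomorphisms to a finite group, so it is an additive subgroup of finite index. The commutator relations make it a two-sided ideal. The finite ring $\mathbb{Z}\langle\mathcal{X}\rangle/\mathfrak{a}$ satisfies A1--A5, so $e\in\mathfrak{a}$ by Claim~\ref{claim:ring}. The last relator then gives $w=1$ in the quotient, a contradiction.
\end{proof}

\end{document}
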